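\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}[section]
\newtheorem{pr}{Problem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\EQ}{\mathbb E^{\mathbb Q}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\hX}{\widehat X}

\title{Recovering Time-Varying Job-Switching Costs\\ from Gross Flows Between Two Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

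\begin{abstract}
We study the inverse of the finite-horizon consumption, investment, and job-switching problem with two jobs. The data are the expected numbers of switches in each direction up to each date. We assume that they are continuous and that each job is held at date $t>0$ with probability at least $e^{-C/t}$. We give a necessary and sufficient condition for these flows to come from an optimal strategy for some time-varying costs, where a cost may be negative or infinite but the sum of the two costs is nonnegative. The condition holds whenever one of the flows is absolutely continuous or $\frac12$-H\"older continuous, and the exponent is sharp. When it holds, the strategy is unique, and its two thresholds are the free boundaries of a single parabolic obstacle problem built from the data. Given the other parameters and the initial marginal utility, each cost has an explicit formula and is unique almost everywhere with respect to its flow. Smooth positive switching rates yield smooth thresholds and smooth costs.
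\end{abstract}

\section{Introduction}

The option to change jobs affects how much an individual consumes and how much risk she bears, and it has been built into Merton's problem in several ways (see, e.g., \cite{HJ26,HJO26,SJ25,SS14,YJ26}). Yang and Jeon \cite{YJ26} treated two jobs, a mandatory retirement date, and constant switching costs. Ha, Jeon, and Ok \cite{HJO26} let the costs depend on time. Under structural conditions on the costs, they showed that the agent switches at the two free boundaries of a parabolic double obstacle problem, and that smooth costs produce smooth boundaries. Ha and Jeon \cite{HJ26} have since treated finitely many jobs with constant costs.

These works take the costs as given. What can be observed, however, is how often workers of each age move in each direction. Which age profiles of mobility can time-varying costs explain, and do these profiles determine the costs? In discrete time, such questions are usually answered by adding independent taste shocks and inverting the choice probabilities \cite{ACM10,HM93}. In the present model the only shock is a persistent diffusion. Its distribution among the holders of a job depends on all earlier switches, so the flows cannot be inverted one date at a time.

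We answer both questions for the model of \cite{HJO26}. The cumulative flows are assumed continuous, with each job held at date $t$ with probability at least $e^{-C/t}$; we do not treat flows with atoms. The costs may be any Borel functions, possibly infinite, that are bounded below and have a nonnegative sum. From the flows we construct two free boundaries. Our main result, Theorem~\ref{thm:main}, states that the flows come from an optimal strategy if and only if their common part gives no mass to the set of dates at which these boundaries meet. This set has zero $\frac12$-dimensional Hausdorff measure. Hence all such flows that have switching rates can be explained, although some flows that are H\"older continuous of every order below $\frac12$ cannot. When the flows can be explained, they determine the strategy. Given the other parameters and the initial marginal utility, they also determine each cost, almost everywhere with respect to its flow, by an explicit formula. The formula decides whether nonnegative costs suffice or a subsidy is needed.

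The key observation is that the inverse of the double obstacle problem is a \emph{single} obstacle problem running in the opposite time direction. Let $X$ be the state and $\eta$ the job. For any strategy, the sum of $\PP(\eta_t=1,X_t\le x)$ and the cumulative flow out of job $1$ is a supersolution of the heat equation. It lies above an obstacle that depends only on the data, and a threshold strategy makes it the smallest such supersolution. This gives the thresholds. The resulting inequality is affine in the flows of a competing strategy, and its coefficients give the costs.

The closest earlier results concern a single irreversible decision. Finding a boundary whose hitting time has a given law is the inverse first-passage problem, solved in \cite{An80,CCCS11,EJ16}. Ekstr\"om and Janson \cite{EJ16} identified its solution with that of a time-reversed stopping problem. Higher regularity is proved in \cite{CCS22}, and stopping and multiple stopping under distribution constraints are studied in \cite{BEES18,DH26}. Kruse and Strack \cite{KS19} found the time-dependent transfer that makes a given regular stopping boundary optimal, and proved its uniqueness. Our time reversal and discrete scheme follow the ideas of \cite{An80,EJ16}. In our problem, however, the number of switches is unbounded, no individual switching time has a prescribed law, and each boundary supplies the mass that the other removes. The two boundaries can collide, and a solution can then fail to exist. This does not happen in the inverse first-passage problem.

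With equal constant rates, our free boundary problem is the two-species system of De Masi and Ferrari \cite{DF15}. It describes the hydrodynamic limit of their particle system under the hypothesis that a classical solution exists (see \cite[Section 15.4]{CDGP16}). Corollary~\ref{cor:fbp} constructs a solution on an arbitrary time interval, with free boundaries that are smooth at positive times, for every compactly supported initial distribution containing both species.

The paper proceeds as follows. Section~\ref{sec:model} presents the model and the data, and Section~\ref{sec:inverse} derives the inverse switching problem. Section~\ref{sec:obstacle} constructs the strategy from the obstacle problem. Section~\ref{sec:fb} studies the collisions and the smoothness of the free boundaries. Section~\ref{sec:costs} recovers the costs and proves the main theorem.

\section{Model}\label{sec:model}

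The market and preferences are those of \cite{HJO26}. There is a bond with interest rate $r>0$ and a stock driven by a Brownian motion $B$, with market price of risk $\theta\ne0$. Replacing $B$ by $-B$ if necessary, we take $\theta>0$. Let $(\F_t)$ be the augmented filtration of $B$, let $\Upsilon_t:=e^{-(r+\theta^2/2)t-\theta B_t}$, and define $\QQ$ on $\F_T$ by $d\QQ=e^{rT}\Upsilon_T\,d\PP$.

Until the retirement date $T$, the agent holds job $0$ or job $1$. Job $i$ pays the income $\e_i$ and leaves the leisure $L_i$, where $0\le\e_1<\e_0$ and $0<L_0<L_1$. After $T$ the leisure is $\bar L>L_1$. A \emph{strategy} with initial job $j$ is an adapted, right-continuous, $\{0,1\}$-valued process $\eta$ on $[0,T]$ with finitely many jumps, where $\eta_{0-}:=j$. It is \emph{admissible} if its number of jumps has a finite mean under $\QQ$. An upward jump ($0\to1$) at date $t$ costs $\phi_+(t)$, and a downward jump costs $\phi_-(t)$.

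\begin{as}\label{as:cost}
The costs $\phi_\pm:[0,T]\to(-\infty,\infty]$ are Borel and bounded below, and $\phi_++\phi_-\ge0$.
\end{as}

A negative cost is a subsidy and an infinite cost is a prohibition. The utility of consumption $c$ and leisure $l$ is
\[
U(c,l)=\frac{c^{1-\gamma_1}l^{\gamma_1-\gamma}}{1-\gamma_1},\qquad \gamma_1:=1-\alpha(1-\gamma),\quad 0<\alpha<1,\quad 0<\gamma\ne1 .
\]
The discount rate is $\beta>0$, and the Merton constant $r+\frac{\beta-r}{\gamma_1}+\frac{\gamma_1-1}{\gamma_1^2}\frac{\theta^2}2$ is assumed positive. Since the market is complete, we use the static form of the budget constraint. The portfolio is then obtained by replication \cite{KS98}.

\begin{pr}\label{pr:primal}
Given $j$ and the initial wealth $w$, maximize $\E\int_0^\infty e^{-\beta t}U(c_t,l_t)\,dt$ over progressively measurable $c>0$ and admissible $\eta$, where $l_t$ is the leisure under $\eta$, subject to
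\[
\mathcal B(c,\eta):=\E\Big[\int_0^\infty\Upsilon_tc_t\,dt-\int_0^T\Upsilon_t\e_{\eta_t}dt+\sum_{\pm}\sum_{\Delta\eta_t=\pm1}\Upsilon_t\phi_\pm(t)\Big]\le w .
\]
\end{pr}

The \emph{gross flows} of a strategy are the measures
\[
\mu^\eta_\pm(A):=\E\,\#\{t\in A:\Delta\eta_t=\pm1\},\qquad A\subset[0,T],
\]
computed under the physical probability $\PP$. Our data are two finite measures $\mu_\pm$ on $[0,T]$. We write
\[
M_\pm(t):=\mu_\pm([0,t]),\qquad m_0:=\PP(j=1),\qquad m(t):=m_0+M_+(t)-M_-(t),
\]
and define $M^\eta_\pm$ in the same way. A strategy with flows $\mu_\pm$ satisfies $\PP(\eta_t=1)=m(t)$.

\begin{as}\label{as:flow}
The measures $\mu_\pm$ have no atoms, and there is $C>0$ such that $\min\{m(t),1-m(t)\}\ge e^{-C/t}$ for all $t\in(0,T]$.
\end{as}

This assumption is in force throughout. The lower bound holds if $0<m<1$ on $(0,T]$ and either $0<m_0<1$ or $m$ leaves $m_0$ at a polynomial rate.

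\section{Derivation of the Inverse Switching Problem}\label{sec:inverse}

For a multiplier $y>0$, put
\[
Y_t:=ye^{\beta t}\Upsilon_t,\qquad X_t:=-\theta^{-1}\ln y+B_t,\qquad \hX_t:=X_t+\theta t .
\]
Then $X$ is a Brownian motion under $\PP$, and $\hX$ is one under $\QQ$. For fixed $\eta$, the Lagrangian $\E\int_0^\infty e^{-\beta t}U\,dt-y\mathcal B$ has the unique maximizer $c^{y,\eta}_t:=l_t^{(\gamma_1-\gamma)/\gamma_1}Y_t^{-1/\gamma_1}$. As in \cite[Section 3]{HJO26}, its maximum is $yJ(\eta)$ plus a constant independent of $\eta$, where
\begin{equation}\label{eq:J}
J(\eta):=\EQ[\Gamma(\eta)],\qquad
\Gamma(\eta):=\int_0^Tf(t,\hX_t)\eta_t\,dt-\sum_\pm\sum_{\Delta\eta_t=\pm1}k_\pm(t),\qquad k_\pm(t):=e^{-rt}\phi_\pm(t),
\end{equation}
and
\[
f(t,x):=e^{-rt}\Big(\kappa\,e^{[\theta x-(\beta-r+\theta^2/2)t]/\gamma_1}-(\e_0-\e_1)\Big),\qquad
\kappa:=\frac{\gamma_1}{1-\gamma_1}\Big(L_1^{\frac{\gamma_1-\gamma}{\gamma_1}}-L_0^{\frac{\gamma_1-\gamma}{\gamma_1}}\Big)>0 .
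\]
We shall use only that $f$ is smooth, $f_x>0$, and $|f|+f_x\le Ce^{C|x|}$. An admissible strategy is \emph{optimal} if it maximizes $J$. Never switching gives a finite value, so $\Gamma(\eta)$ is $\QQ$-integrable when $\eta$ is optimal.

The next result shows that we may work with $J$ even when the costs are irregular.

\begin{prop}\label{prop:primal}
If $\eta$ is optimal, then $(c^{y,\eta},\eta)$ solves Problem~\ref{pr:primal} with $w=\mathcal B(c^{y,\eta},\eta)$. Conversely, let $(c,\eta)$ solve Problem~\ref{pr:primal}, with $\eta_0=j$. Then $c=c^{y,\eta}$ for some $y>0$, and $\eta$ is optimal for this $y$ once $\phi_\pm(0)$ are replaced by $+\infty$.
\end{prop}

\begin{proof}
The first assertion is the Lagrangian inequality. For the second, choose $y$ with $\mathcal B(c^{y,\eta},\eta)=w$. The same inequality and strict concavity give $c=c^{y,\eta}$.

Suppose that $J(\eta')>J(\eta)$ and $\eta'_0=j$. The two strategies agree up to a positive random time. Hence there are $t>0$, $C>0$, and an event $A_0\in\F_t$ of positive probability with three properties. On $A_0$ the strategies agree up to $t$; $\EQ[\Gamma(\eta')-\Gamma(\eta)\mid\F_t]\ge1/C$; and the conditional budgets of $(c^{y,\eta'},\eta')$ and $(c^{y,\eta},\eta)$ differ by at most $C$.

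For small $\e>0$, take $A\in\F_t$ with $A\subset A_0$ and $\QQ(A)=\e$, and use the plan $(c^{y,\eta'},\eta')$ on $A$ only. The Lagrangian rises by at least $y\e/C$, and the budget changes by $O(\e)$. Multiplying consumption by a factor $1+O(\e)$ restores the budget $w$. This lowers the Lagrangian by only $O(\e^2)$, because its derivative in the factor vanishes at $1$. The utility has thus increased, a contradiction.
\end{proof}

From now on we also allow a cohort of agents. The pair $(y,j)$ may be random, independent of $B$, and included in $\F_0$, provided that $X_0=-\theta^{-1}\ln y$ is bounded. The flows and $J$ then include the average over the cohort.

\begin{pr}\label{pr:inverse}
Call $(\mu_+,\mu_-)$ \emph{rationalizable} if some costs satisfying Assumption~\ref{as:cost} admit an optimal strategy with flows $\mu_\pm$. Decide which flows are rationalizable, and find the corresponding strategy and costs.
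\end{pr}

\begin{df}\label{df:threshold}
A \emph{threshold pair} consists of an upper semicontinuous function $b_-:(0,T]\to[-\infty,\infty)$ and a lower semicontinuous function $b_+:(0,T]\to(-\infty,\infty]$ with $b_-\le b_+$. Its switching regions are the relatively closed sets $S_-:=\{x\le b_-(t)\}$ and $S_+:=\{x\ge b_+(t)\}$. A \emph{threshold strategy} for the pair is a strategy with $\eta_0=j$ such that
\begin{itemize}
\item[(T1)] for each $t>0$, almost surely $\eta_t=0$ on $\{X_t\le b_-(t)\}$ and $\eta_t=1$ on $\{X_t\ge b_+(t)\}$;
\item[(T2)] almost surely, $(t,X_t)\in S_\pm$ whenever $\Delta\eta_t=\pm1$.
\end{itemize}
\end{df}

\section{A Parabolic Obstacle Problem Determined by the Flows}\label{sec:obstacle}

In this section and the next, all strategies have finite flows. The present section uses the lower bound in Assumption~\ref{as:flow} only through $0<m<1$ on $(0,T]$.

Let $F(t,x):=\PP(X_t\le x)$, and define $q(t)$ by $F(t,q(t))=1-m(t)$. The function $q$ is continuous on $(0,T]$. Set
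\[
G_-(t,x):=M_-(t),\qquad G_+(t,x):=M_+(t)+F(t,x)-1+m_0 .
\]
For $t>0$, the difference $G_+-G_-=F+m-1$ has the sign of $x-q(t)$. The obstacle is
\[
G(t,x):=\max\{G_-(t,x),G_+(t,x)\}\quad(t>0),\qquad G(0,x):=\PP(j=1,\,X_0\le x).
\]

Under $\PP_{t,x}$, let $W_s=x+B'_{t-s}$ for $0\le s\le t$, where $B'$ is an auxiliary Brownian motion. A \emph{backward stopping date} is a random $\sigma\in[0,t]$ such that $t-\sigma$ is a stopping time of $B'$. Define
\begin{equation}\label{eq:Z}
Z(t,x):=\sup_\sigma\E_{t,x}\big[G(\sigma,W_\sigma)\big].
\end{equation}
This is the stopping problem associated with
\[
\min\{\HH Z,\ Z-G\}=0,\qquad Z(0,\cdot)=G(0,\cdot),\qquad \HH:=\partial_t-\tfrac12\partial_{xx}.
\]
Its free boundaries, and the set of dates at which they meet, are
\begin{equation}\label{eq:b}
\begin{gathered}
b^*_-(t):=\sup\{x:Z(t,x)=G_-(t,x)\},\qquad b^*_+(t):=\inf\{x:Z(t,x)=G_+(t,x)\},\\
\Pi:=\{t\in(0,T]:b^*_-(t)=b^*_+(t)\}.
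\end{gathered}
\end{equation}
All these objects depend only on the flows and the law of $(X_0,j)$.

\subsection{Time reversal}

For a strategy $\eta$, put
\[
u^\eta(t,x):=\PP(\eta_t=1,\,X_t\le x),\qquad Z^\eta:=u^\eta+M^\eta_- .
\]
Let $G^\eta_\pm$ be $G_\pm$ formed with the flows of $\eta$. Since $\PP(\eta_t=1)=m_0+M^\eta_+(t)-M^\eta_-(t)$,
\begin{equation}\label{eq:gaps}
Z^\eta-G^\eta_-=\PP(\eta_t=1,\,X_t\le x),\qquad Z^\eta-G^\eta_+=\PP(\eta_t=0,\,X_t>x).
\end{equation}
Let $\nu_\pm(A)$ be the expected number of dates $t$ with $\Delta\eta_t=\pm1$ and $(t,X_t)\in A$. For a path $W$, set
\[
\Xi_t:=\nu_+\{(s,z):s\le t,\ z\le W_s\}+\nu_-\{(s,z):s\le t,\ z>W_s\}.
\]

\begin{lem}\label{lem:reverse}
For every strategy $\eta$ and every backward stopping date $\sigma$,
\begin{equation}\label{eq:reverse}
Z^\eta(t,x)=\E_{t,x}\big[Z^\eta(\sigma,W_\sigma)+\Xi_t-\Xi_\sigma\big].
\end{equation}
Moreover, $Z^\eta(0,\cdot)\ge G(0,\cdot)$, with equality if $\eta_0=j$. In the sense of distributions on $(0,T)\times\R$,
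\begin{equation}\label{eq:source}
\HH Z^\eta=\big\{\nu_+(dt\times(-\infty,x])+\nu_-(dt\times(x,\infty))\big\}\,dx .
\end{equation}
\end{lem}

\begin{proof}
Writing $\eta_t$ as $j$ plus the sum of its jumps gives
\[
\eta_t\one_{\{X_t\le x\}}+\#\{s\le t:\Delta\eta_s=-1\}
=j\one_{\{X_t\le x\}}+\sum_{s\le t,\,\Delta\eta_s=1}\one_{\{X_t\le x\}}+\sum_{s\le t,\,\Delta\eta_s=-1}\one_{\{X_t>x\}} .
\]
Take expectations and apply the strong Markov property at each jump time. Since $\PP(X_t\le x\mid X_s=z)=\PP_{t,x}(z\le W_s)$, we obtain
\begin{equation}\label{eq:duhamel}
Z^\eta(t,x)=\E_{t,x}\big[G(0,W_0)+\Xi_t\big],\qquad 0\le t\le T .
\end{equation}
This is Duhamel's formula for \eqref{eq:source}, and it contains the assertion at $t=0$. The strong Markov property of $B'$ turns it into \eqref{eq:reverse}.
\end{proof}

We record a property of threshold strategies. Let $0<s<t$ and $x>b_-(t)$. The set $\{z>b_-\}$ is relatively open, and $b_-$ is bounded above on $[s,t]$. Thus every point $(s,z)$ of this set can be joined to $\{t\}\times(b_-(t),x)$ by the graph of a continuous function lying in the set. Brownian motion stays close to this graph with positive probability. By (T1) and (T2),
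\begin{equation}\label{eq:support}
\PP\big(\eta\text{ has no jump in }(s,t],\ X_t\le x\mid\F_s\big)>0\quad\text{a.s. on }\{\eta_s=1\}.
\end{equation}
The symmetric statement holds on $\{\eta_s=0\}$, with $X_t>x$ and $x<b_+(t)$.

\begin{lem}\label{lem:verify}
{\rm(a)} Every strategy with flows $\mu_\pm$ satisfies $u^\eta\ge Z-M_-$.

{\rm(b)} Let $\eta$ be a threshold strategy for $(b_-,b_+)$ with flows $\mu_\pm-\lambda$, where $\lambda$ is a nonnegative measure carried by $\{b_-=b_+\}$. Then $u^\eta=Z-M_-$ and $b_\pm=b^*_\pm$.
\end{lem}

\begin{proof}
Take $\lambda=0$ in (a). In both cases put $\bar Z:=u^\eta+M_-=Z^\eta+\lambda([0,t])$. By \eqref{eq:gaps}, $\bar Z\ge G$. By \eqref{eq:reverse},
\begin{equation}\label{eq:two}
\bar Z(t,x)\ge\E_{t,x}\bar Z(\sigma,W_\sigma)\ge\E_{t,x}G(\sigma,W_\sigma)
\end{equation}
for every $\sigma$. This proves (a).

For (b), take
\begin{equation}\label{eq:sigma}
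\sigma:=\sup\{s\in(0,t]:(s,W_s)\in S_-\cup S_+\},\qquad\sup\emptyset:=0 .
\end{equation}
On $(\sigma,t]$ we have $b_-<W<b_+$. Hence $\lambda((\sigma,t])=0$, and $\Xi_t=\Xi_\sigma$ by (T2). By (T1) and \eqref{eq:gaps}, $\bar Z=G_\pm=G$ on $S_\pm$. Both inequalities in \eqref{eq:two} are therefore equalities, so $\bar Z=Z$. Finally, $\PP(\eta_s=1)=m(s)\in(0,1)$. Thus \eqref{eq:support} and \eqref{eq:gaps} give $Z>G_\pm$ outside $S_\pm$.
\end{proof}

\subsection{Existence and uniqueness}

Given a threshold pair and $t\in(0,T]$, define a functional $\Psi_t(j,X)\in\{0,1\}$ as follows. Let $s$ be the last date in $(0,t]$ at which $b_-=b_+$, and let $s=0$ if there is none.
\begin{itemize}
\item If the graph of $X$ meets $S_-\cup S_+$ over $(s,t]$, then $\Psi_t=1$ exactly when the last such visit is to $S_+$.
\item Otherwise, $\Psi_t=j$ if $s=0$, and $\Psi_t=\one_{\{X_s\ge b_+(s)\}}$ if $s>0$.
\end{itemize}
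Raising the path preserves its visits to $S_+$ and creates none to $S_-$. Hence $\Psi_t$ is nondecreasing in the path.

\begin{lem}\label{lem:path}
Let $\eta^n$ be strategies with $\eta^n_0=j$ such that
\begin{itemize}
\item[\rm(i)] $\PP(\eta^n_t=1,\,X_t\le b_-(t))+\PP(\eta^n_t=0,\,X_t\ge b_+(t))\to0$ for each $t>0$;
\item[\rm(ii)] almost surely, if the graph of $X$ avoids $S_\pm$ over a compact interval in $(0,T]$, then $\eta^n$ has no jump of sign $\pm$ in that interval for large $n$;
\item[\rm(iii)] $\lim_{a\downarrow s}\limsup_n\PP(\eta^n_a\ne\eta^n_s)=0$ for each $s<T$.
\end{itemize}
Then $\eta^n_t\to\Psi_t(j,X)$ in probability for each $t>0$. In particular, a threshold strategy satisfies $\eta_t=\Psi_t(j,X)$ almost surely.
\end{lem}

\begin{proof}
Let $s$ be as above. If $s>0$, then $\eta^n_s\to\one_{\{X_s\ge b_+(s)\}}$ in probability by (i). We may therefore assume $s<t$. On the event that there is no visit over $(s,t]$, (ii) gives $\eta^n_t=\eta^n_a$ for each $a\in(s,t)$ and large $n$. The claim on this event follows from (iii).

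For the remaining events we use an argument from \cite[Lemma 6.2]{EJ16}. For rational $a\in(s,t)$, the variable $\sup_{[a,t]}(X-b_+)$ is the sum of $X_a$ and an independent variable, so it is almost surely nonzero. The finite part of the graph of $b_+$ is separable. Hence all these suprema can be taken over one deterministic countable set $D$ of dates.

Suppose that the last visit is to $S_+$. Since $b_-<b_+$ on $(s,t]$, there is a rational $a>s$ before that visit such that the graph avoids $S_-$ over $[a,t]$. The supremum over $[a,t]$ is nonnegative, hence positive. Thus, for some $d\in D$, the event
\[
\{X_d>b_+(d),\text{ and the graph of $X$ avoids $S_-$ over }[d,t]\}
\]
occurs. On each of these countably many events, (i) and (ii) give $\eta^n_t\to1$ in probability. A last visit to $S_-$ is handled in the same way. The final assertion follows by taking a constant sequence.
\end{proof}

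\begin{thm}\label{thm:exist}
There is exactly one threshold strategy $\eta^*$ whose flows have the form $\mu_\pm-\lambda$, with $\lambda\ge0$ carried by the set where its thresholds coincide. Its thresholds are $b^*_\pm$, they satisfy $b^*_-\le q\le b^*_+$, and $u^{\eta^*}=Z-M_-$. The function $Z$ is continuous on $(0,T]\times\R$, with $\HH Z\ge0$, and $\HH Z=0$ in $\{Z>G\}$.
\end{thm}

\begin{proof}
Uniqueness follows from Lemmas~\ref{lem:verify}(b) and \ref{lem:path}. We prove existence in three steps.

\emph{Step 1: a discrete scheme.} Let $t_k=kT/n$, and let $\lfloor t\rfloor$ be the last grid date not after $t$. We construct a strategy $\eta^n$ that jumps only at $t_1,\dots,t_n$ and satisfies $\PP(\eta^n_{t_k}=1)=m(t_k)$. The function $Z^n(t,x):=u^{\eta^n}(t,x)+M_-(\lfloor t\rfloor)$ then solves the heat equation between grid dates.

Suppose that $\eta^n$ is defined before $t_k$. Put $Z^-:=Z^n(t_k-,\cdot)$ and $\Delta_\pm:=M_\pm(t_k)-M_\pm(t_{k-1})$. At the date $t_k$,
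\[
Z^--G_-=\PP(\eta^n_{t_{k-1}}=1,\,X_{t_k}\le x)-\Delta_-,\qquad
Z^--G_+=\PP(\eta^n_{t_{k-1}}=0,\,X_{t_k}>x)-\Delta_+ .
\]
These functions of $x$ are continuous and monotone, and they take the same value $d$ at $q(t_k)$. Consider the possibly empty half-lines
\[
H_-:=\{x\le q(t_k):Z^-\le G_-\},\qquad H_+:=\{x>q(t_k):Z^-\le G_+\}.
\]
Set $\eta^n_{t_k}=0$ if $X_{t_k}\in H_-$, set $\eta^n_{t_k}=1$ if $X_{t_k}\in H_+$, and keep the job otherwise. Distinguishing $d>0$ from $d\le0$, we find that a jump of sign $\pm$ has probability $\Delta_\pm+\min\{d,0\}$. Hence $\PP(\eta^n_{t_k}=1)=m(t_k)$. Moreover, $Z^n(t_k,\cdot)$ equals $G_\pm$ on $H_\pm$ and $Z^-$ elsewhere. Thus
\begin{equation}\label{eq:scheme}
Z^n(t_k,\cdot)=\max\{Z^-,G(t_k,\cdot)\},\qquad \mu_\pm^{\eta^n}((s,t])\le M_\pm(\lfloor t\rfloor)-M_\pm(\lfloor s\rfloor),
\end{equation}
and a jump of sign $\pm$ occurs only where $Z^n=G_\pm$.

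\emph{Step 2: passage to the limit.} For $s<t$, \eqref{eq:scheme} gives
\[
|Z^n(t,x)-Z^n(s,z)|\le2\sum_\pm\big(M_\pm(\lfloor t\rfloor)-M_\pm(\lfloor s\rfloor)\big)+\PP\big(\{X_t\le x\}\triangle\{X_s\le z\}\big).
\]
By the Arzel\`a--Ascoli argument, a subsequence converges locally uniformly on $(0,T]\times\R$ to a continuous function $\bar Z$. Along this subsequence,
\[
\bar Z-G_-=\lim\PP(\eta^n_t=1,\,X_t\le x),\qquad \bar Z-G_+=\lim\PP(\eta^n_t=0,\,X_t>x).
\]
These limits are nonnegative and monotone in $x$. Therefore $S_\pm:=\{\bar Z=G_\pm\}$ are the switching regions of a threshold pair with $b_-\le q\le b_+$, and condition (i) of Lemma~\ref{lem:path} holds. On a compact set disjoint from $S_\pm$ we have $Z^n>G_\pm$ for large $n$, which gives (ii). Condition (iii) follows from \eqref{eq:scheme}.

Hence $\eta^n_t\to\Psi_t$ in probability. With $\Psi_0:=j$, we get
\[
\PP(\Psi_t-\Psi_s=\pm1)\le M_\pm(t)-M_\pm(s),\qquad s<t .
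\]
So $\Psi$ is continuous in probability and has integrable variation along the dyadic multiples of $T$. Its right limits along these dates, together with its left limit at $T$, define a strategy $\eta^*$ that is a modification of $\Psi$. Fatou's lemma along dyadic partitions gives $\mu^{\eta^*}_\pm\le\mu_\pm$.

Property (T1) follows from (i). By (ii), for rational $a<a'$, almost surely $\eta^*_{a'}\le\eta^*_a$ if the graph of $X$ avoids $S_+$ over $[a,a']$. This excludes upward jumps outside $S_+$. The same reasoning applies to downward jumps, so (T2) holds.

\emph{Step 3: the unused flow.} Since $\PP(\eta^*_t=1)=m(t)$, the measures $\mu_+-\mu^{\eta^*}_+$ and $\mu_--\mu_-^{\eta^*}$ are equal. Call them $\lambda$. Then $\bar Z=Z^{\eta^*}+\lambda([0,t])$, so $\HH\bar Z\ge\lambda(dt)\,dx$ by \eqref{eq:source}.

On a compact subset of $\{\bar Z>G\}$, \eqref{eq:scheme} shows that $Z^n$ has no jumps in time for large $n$. Hence $\HH\bar Z=0$ in this open set. It contains $(t,q(t))$ whenever $b_-(t)<b_+(t)$, because $G_+=G_-$ at $q(t)$. Thus $\lambda$ is carried by $\{b_-=b_+\}$. Lemma~\ref{lem:verify}(b) now gives $\bar Z=Z$ and $b_\pm=b^*_\pm$.
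\end{proof}

\section{Free boundary analysis}\label{sec:fb}

\subsection{Dates at which the free boundaries meet}

By Theorem~\ref{thm:exist}, a threshold strategy with flows $\mu_\pm$ exists if and only if $\lambda=0$. We now compute $\lambda$.

The \emph{gaps} of a compact set $K\subset(0,T]$ are the bounded components of $\R\setminus K$. We call $K$ \emph{thin} if it has Lebesgue measure zero and its gap lengths $\ell_1\ge\ell_2\ge\cdots$ satisfy $\sum_i\sqrt{\ell_i}<\infty$.

Let $K$ be thin and infinite. Removing the $n$ longest gaps from $[\min K,\max K]$ leaves a family $\mathcal I_n$ of $n+1$ disjoint closed intervals. Their endpoints lie in $K$, and their union decreases to $K$. Since $\sqrt{\ell_n}\le C/n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cover}
\Big(\sum_{I\in\mathcal I_n}\sqrt{|I|}\Big)^2\le(n+1)\sum_{i>n}\ell_i\le(n+1)\sqrt{\ell_n}\sum_{i>n}\sqrt{\ell_i}\longrightarrow0 .
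\end{equation}
In particular, thin sets have zero $\frac12$-dimensional Hausdorff measure, as observed in \cite{BT54}.

\begin{lem}\label{lem:thin}
For each $a>0$ there is $c>0$ such that
\begin{equation}\label{eq:sqrt}
(\mu_++\mu_-)((s,t])\ge c\sqrt{t-s}\qquad\text{whenever }a\le s<t\text{ and }t\in\Pi .
\end{equation}
The set $\Pi\cap[a,T]$ is thin. If $\mu_\pm$ have square-integrable densities near $t$, then $t\notin\Pi$.
\end{lem}

\begin{proof}
For $t\in\Pi$ we have $\eta^*_t=\one_{\{X_t>q(t)\}}$ almost surely. On the event $\{|X_s-q(t)|\le\sqrt{t-s}\}$, the conditional probability of $\eta^*_t\ne\eta^*_s$ given $\F_s$ is at least $\PP(B_1>1)$. This event has probability at least $c\sqrt{t-s}$, which proves \eqref{eq:sqrt}.

Consequently, $\sum_i\sqrt{t_{i+1}-t_i}$ is bounded over all finite increasing sequences in the compact set $K:=\Pi\cap[a,T]$. This bounds the sum over the gaps. If $K$ had Lebesgue measure $\delta>0$, points dividing it into $n$ parts of equal measure would give a sum of at least $\sqrt{n\delta}$. So $K$ is thin. Finally, square-integrable densities make the left side of \eqref{eq:sqrt} of order $o(\sqrt{t-s})$ as $s\uparrow t$.
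\end{proof}

Let $\mu_+\wedge\mu_-$ denote the largest measure dominated by both flows.

\begin{thm}\label{thm:lambda}
The measure $\lambda$ is the restriction of $\mu_+\wedge\mu_-$ to $\Pi$. Hence a threshold strategy with flows $\mu_\pm$ exists if and only if
\begin{equation}\label{eq:criterion}
(\mu_+\wedge\mu_-)(\Pi)=0 .
\end{equation}
This holds if $\mu_+\wedge\mu_-$ charges no thin set. In particular, it holds if one of $M_\pm$ is absolutely continuous or $\frac12$-H\"older continuous.
\end{thm}

\begin{proof}
We know that $\lambda\le\mu_+\wedge\mu_-$ and that $\lambda$ is carried by $\Pi$. It suffices to show $\lambda(K)\ge(\mu_+\wedge\mu_-)(K)$ for $K=\Pi\cap[a,T]$, which we may assume infinite.

For $s<t$ in $K$, put $p_\pm:=\PP(\eta^*_t-\eta^*_s=\pm1)$, so that $p_+-p_-=m(t)-m(s)$. If $q(t)\ge q(s)$, then $p_+\le\PP(X_s\le q(s)<X_t)\le C\sqrt{t-s}$. Otherwise the same bound holds for $p_-$. In both cases,
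\begin{equation}\label{eq:pplus}
p_+\le(\mu_+-\mu_-)^+([s,t])+C\sqrt{t-s}.
\end{equation}
Almost surely, $\eta^*$ does not jump at any of the countably many endpoints of the intervals in $\bigcup_n\mathcal I_n$. For large $n$, each jump at a date in $K$ is then the only jump in its interval of $\mathcal I_n$. Fatou's lemma, \eqref{eq:pplus}, and \eqref{eq:cover} yield $\mu^{\eta^*}_+(K)\le(\mu_+-\mu_-)^+(K)$. Therefore
\[
\lambda(K)\ge\mu_+(K)-(\mu_+-\mu_-)^+(K)=(\mu_+\wedge\mu_-)(K).
\]
The sufficient conditions follow from Lemma~\ref{lem:thin} and \eqref{eq:cover}.
\end{proof}

Adding the same measure to both flows increases turnover without changing $m$. Thin sets are exactly the obstruction to doing so without limit.

\begin{prop}\label{prop:sharp}
Let $\mu_\pm$ have bounded densities, and let $\varrho$ be a finite measure on $[0,T]$ without atoms. The flows $\mu_\pm+a\varrho$ are those of a threshold strategy for every $a>0$ if and only if $\varrho$ charges no thin set. In particular, \eqref{eq:criterion} fails for some flows with $M_\pm$ H\"older continuous of every order less than $\frac12$.
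\end{prop}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:lambda}. Suppose that $\varrho(K)>0$ for a thin set $K$. The function $q$ does not depend on $a$, and it is locally Lipschitz on $(0,T]$ because $m$ is Lipschitz.

Let $I=[s,t]\subset[\min K,T]$. If $X-q$ vanishes somewhere in $I$, then $|X_s-q(s)|\le\max_I|B-B_s|+C|I|$. This has probability at most $C\sqrt{|I|}$. By \eqref{eq:cover}, $X-q$ almost surely has no zero in $K$. Moreover, the expected number of gaps containing a zero is a finite constant $C_K$, independent of $a$.

Consider a threshold strategy with flows $\mu_\pm+a\varrho$. By Theorem~\ref{thm:exist} its thresholds enclose $q$, so $X-q$ has a zero in $[\tau,\tau']$ for any two consecutive jump dates $\tau<\tau'$. If $\tau'\in K$, this zero lies in a component of $\R\setminus K$ whose right endpoint is in $(\tau,\tau']$. Distinct jumps give distinct components. Allowing for the first jump and for the unbounded left component, we get $2a\varrho(K)\le2+C_K$. This fails for large $a$.

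For the last assertion, take a symmetric Cantor set in $(0,T)$ whose $2^n$ intervals of generation $n$ have length $c\,4^{-n}(n+1)^{-4}$. This set is thin. The distribution function of its natural measure $\varrho$ is H\"older continuous of every order less than $\frac12$.
\end{proof}

\subsection{Regularity of the free boundaries}

As in \cite{HJO26}, we first prove Lipschitz continuity and then smoothness. The Lipschitz estimate in \cite{HJO26} relies on a strictly positive source in the equation for the spatial derivative. That source vanishes here. We use instead the monotonicity of $\Psi_t$ and a comparison with a time-changed solution.

\begin{thm}[Lipschitz continuity]\label{thm:lip}
Let $I\subset(0,T)\setminus\Pi$ be an open interval on which $\mu_-$ has a smooth positive density $g$. Then $b^*_-$ is finite and locally Lipschitz on $I$.
\end{thm}

\begin{proof}
Write $b=b^*_-$ and $u=u^{\eta^*}=Z-M_-$. Fix $t_0\in I$ and let $x_0=q(t_0)$. Choose $\delta>0$ and an open interval $I_0\Subset I$ containing $t_0$ such that $b<x_0-\delta$ and $b^*_+>x_0+\delta$ on $\overline{I_0}$. Let $\mathcal O:=I_0\times(-\infty,x_0+\delta)$. Since $\lambda(I)=0$ and $\nu_+(\mathcal O)=0$, \eqref{eq:source} and Theorem~\ref{thm:exist} give
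\begin{equation}\label{eq:u}
-g\le\HH u\le0\ \text{ in }\mathcal O,\qquad \HH u=-g\ \text{ in }\mathcal O\cap\{u>0\}.
\end{equation}
Thus $u\in W^{1,2}_{p,\rm loc}(\mathcal O)$ for all $p<\infty$, and $u_x\ge0$ is continuous there.

\emph{Step 1: $b$ is locally bounded.} Let $c:=\frac12\inf_{I_0}g$ and suppose that $u(t_1,x_1)>0$. The function $u-c((x-x_1)^2+t_1-t)$ is a subsolution in $\mathcal O\cap\{u>0\}$ and is positive at $(t_1,x_1)$. By the maximum principle,
\begin{equation}\label{eq:nondeg}
\max\{u(t,x):t_1-R^2\le t\le t_1,\ |x-x_1|\le R\}\ge cR^2
\end{equation}
whenever this cylinder lies in $\mathcal O$. But $u\le F$, and $F\to0$ uniformly in $t$ as $x\to-\infty$. After shrinking $I_0$, we therefore have $u=0$ on $I_0\times(-\infty,x_*]$ for some $x_*<x_0$.

\emph{Step 2: a lower bound for $u_x$.} Given $(X_0,j)$ and $X_t=x$, the path on $[0,t]$ is $X_0+\frac st(x-X_0)$ plus an independent Brownian bridge. Since $\eta^*_t=\Psi_t(j,X)$ is nondecreasing in the path, the conditional probability $\pi(x)=\pi(X_0,j,x)$ of $\{\eta^*_t=1\}$ is nondecreasing in $x$. With $p_t$ the heat kernel,
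\[
u(t,x)=\E\int_{-\infty}^xp_t(z-X_0)\pi(z)\,dz\le\E[\pi(x)],\qquad u_x(t,x)=\E[p_t(x-X_0)\pi(x)]\ \text{ for a.e. }x .
\]
As $X_0$ is bounded, it follows that
\begin{equation}\label{eq:log}
u\le C_0u_x\quad\text{in }I_0\times[x_*,x_0+\delta).
\end{equation}

\emph{Step 3: comparison.} Take $\vartheta\in C_c^\infty(I_0)$ equal to $1$ near $t_0$, and a compact interval $I_1\subset I_0$ whose interior contains its support. For small $\e$ of either sign, define on $\mathcal R:=I_1\times[x_*,x_0]$
\[
\tau(t):=t+\e\vartheta(t),\qquad \xi(t,x):=\sqrt{\tau'(t)}\,x+C_2|\e|(1+t),\qquad u^\e:=(1-C_1|\e|)\,u(\tau,\xi).
\]
Choose $C_1$ so that $(1-C_1|\e|)\tau'g(\tau)\le g(t)$. For $C_2$ large we have $\xi_t\ge0$ on $\mathcal R$, and \eqref{eq:u} gives
\[
\HH u^\e=(1-C_1|\e|)\big[\tau'(\HH u)(\tau,\xi)+\xi_tu_x(\tau,\xi)\big]\ge-g(t).
\]
We check that $u^\e\ge u$ on the parabolic boundary of $\mathcal R$ when $C_2$ is large and then $|\e|$ is small. On the left side, $u=0$. On the bottom, $\tau=t$ and $\tau'=1$, so \eqref{eq:log} gives $u^\e\ge(1-C_1|\e|)e^{C_2|\e|/C_0}u\ge u$. Near the right side, $u$ is smooth and $u_x\ge c'>0$ by \eqref{eq:log}. On that side, $u^\e-u\ge(c'C_2-C)|\e|-O(\e^2)$ with $C$ independent of $C_2$.

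In the set $\{u>u^\e\}\subset\{u>0\}$ we have $\HH(u-u^\e)\le0$. The maximum principle yields $u\le u^\e$ in $\mathcal R$. For $t$ near $t_0$ and $x\le x_0$, this implies
\[
u(t,x)\le u\big(t+\e,\ x+C_2(1+T)|\e|\big).
\]
Hence $b(t)\ge b(t+\e)-C_2(1+T)|\e|$. Since $\e$ may have either sign, $b$ is Lipschitz near $t_0$.
\end{proof}

\begin{thm}[Smoothness]\label{thm:smooth}
Under the hypotheses of Theorem~\ref{thm:lip}, $b^*_-\in C^\infty(I)$ and $\frac12Z_{xx}(t,b^*_-(t)+)=g(t)$. If instead $\mu_+$ has a smooth positive density $g$ on $I$, then $b^*_+\in C^\infty(I)$ and $\frac12(Z-F)_{xx}(t,b^*_+(t)-)=g(t)$.
\end{thm}

\begin{proof}
We keep the preceding notation and use a bootstrap in the manner of Schaeffer \cite{Sch76}. In the variable $z=x-b(t)$, the operator $\HH$ becomes $\partial_t-\frac12\partial_{zz}-b'\partial_z$, whose coefficients are locally bounded. Consider a solution in $\{z>0\}$ that has a bounded source and vanishes continuously on $\{z=0\}$. After a cutoff, the maximum principle identifies it with the $W^{1,2}_p$ solution of a Dirichlet problem \cite[Theorem IV.9.1]{LSU68}, for any large $p$. Its spatial derivative is therefore H\"older continuous up to $\{z=0\}$.

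Apply this first to $u_x$, which is caloric in $\mathcal O\cap\{x>b\}$ and vanishes on $\{x=b\}$. Then $u_t=\frac12u_{xx}-g$ is continuous up to the boundary. Differentiating $u(t,b(t))=0$ gives $u_t=0$ there, and hence $u_{xx}=2g$.

Next apply it to $u_t$, which solves $\HH u_t=-g'$. Then $u_{tx}$ is H\"older continuous up to the boundary. Differentiating $u_x(t,b(t))=0$ gives
\begin{equation}\label{eq:speed}
b'(t)=-\frac{u_{tx}(t,b(t))}{2g(t)}.
\end{equation}
So $b'\in C^{l/2}_{\rm loc}$ for some noninteger $l>0$. By the boundary Schauder theory \cite[Chapter IV]{LSU68}, $u_t$ is of class $C^{1+l/2,\,2+l}$ in $(t,z)$ up to $\{z=0\}$. By \eqref{eq:speed}, $b'\in C^{(l+1)/2}_{\rm loc}$. Iteration proves that $b$ is smooth. The assertion for $b^*_+$ follows on replacing $(X,\eta)$ by $(-X,1-\eta)$.
\end{proof}

\begin{cor}\label{cor:fbp}
Let $\mu_\pm$ have smooth positive densities $g_\pm$ on $[0,T]$. Then $b^*_-<b^*_+$ are smooth on $(0,T)$. The measures $\PP(\eta^*_t=i,\,X_t\in dx)$ have densities $\rho_i$ that are continuous on $(0,T)\times\R$ and satisfy
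\[
\begin{cases}
\HH\rho_1=g_+\delta_{b^*_+(t)}\ \text{ for }x>b^*_-(t),\qquad \rho_1(t,b^*_-(t))=0,\qquad \tfrac12\partial_x\rho_1(t,b^*_-(t)+)=g_-(t),\\[2pt]
\HH\rho_0=g_-\delta_{b^*_-(t)}\ \text{ for }x<b^*_+(t),\qquad \rho_0(t,b^*_+(t))=0,\qquad -\tfrac12\partial_x\rho_0(t,b^*_+(t)-)=g_+(t).
\end{cases}
\]
Each $\rho_i(t,\cdot)$ differs from the heat evolution of its initial measure by $O(\sqrt t)$ in the supremum norm.

Suppose also that $0<m_0<1$ and $x_-<x_+$, where $x_-$ is the essential infimum of $X_0$ on $\{j=1\}$ and $x_+$ is its essential supremum on $\{j=0\}$. Then $b^*_\pm(t)\to x_\pm$ as $t\downarrow0$.
\end{cor}

\begin{proof}
Lemma~\ref{lem:thin} gives $\Pi=\emptyset$, so Theorem~\ref{thm:smooth} applies on $(0,T)$. By \eqref{eq:source}, $\HH Z$ is a bounded function. Since $Z=G_\pm$ beyond the boundaries, it equals $g_-\one_{\{x<b^*_-\}}+g_+\one_{\{x>b^*_+\}}$. Differentiating \eqref{eq:duhamel} in $x$ gives
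\[
\rho_1=Z_x=\E[p_t(x-X_0);\,j=1]+\int_0^t\big(g_+(s)p_{t-s}(x-b^*_+(s))-g_-(s)p_{t-s}(x-b^*_-(s))\big)ds ,
\]
and $\rho_0=F_x-\rho_1$. Together with Theorem~\ref{thm:smooth}, this proves the system and the initial condition.

For $x>x_-$ we have $\liminf_{t\downarrow0}u(t,x)>0$. Hence $\limsup b^*_-\le x_-$, and likewise $\liminf b^*_+\ge x_+>x_-$. For small $s$, the event $\{\eta^*_s=1\}$ therefore forces $\max_{[0,s]}X\ge x_-$. If $x<x_-$ and $t$ is small, it follows that $u(s,z)\le e^{-c/t}$ for $s\le t$ and $z\le(x+x_-)/2$. The estimate \eqref{eq:nondeg} holds in any cylinder lying below $b^*_+$. With $R^2=t/2$ it gives $u(t,x)=0$ for small $t$. Thus $b^*_-(t)\to x_-$. The argument for $b^*_+$ is symmetric.
\end{proof}

\section{Optimal Strategies and Switching Costs}\label{sec:costs}

\subsection{Construction of the costs}

Section~\ref{sec:obstacle} applies equally to the Brownian motion $\hX$ under $\QQ$, and we mark the corresponding objects with a hat. Since $\PP$ and $\QQ$ are equivalent, a threshold strategy for $X$ with thresholds $b_\pm$ is the same thing as a threshold strategy for $\hX$ with thresholds $b_\pm+\theta t$.

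Let $\hat b_\pm:=b^*_\pm+\theta t$, and let $\sigma$ be the date \eqref{eq:sigma} for this pair. Put
\[
E_+:=\{\sigma>0,\ W_\sigma\ge\hat b_+(\sigma)\},\qquad E_-:=\{\sigma>0\}\setminus E_+,\qquad A_\pm(s;t,x):=\PP_{t,x}(E_\pm\cap\{\sigma\ge s\}).
\]
We define $\phi^*_\pm(s):=e^{rs}k^*_\pm(s)$, where
\begin{equation}\label{eq:cost}
\begin{aligned}
k^*_+(s)&:=\int_s^T\Big\{f(t,0)+\int_\R f_x(t,x)\big(\one_{\{x>0\}}-A_+(s;t,x)\big)dx\Big\}dt,\\
k^*_-(s)&:=\int_s^T\Big\{-f(t,0)+\int_\R f_x(t,x)\big(\one_{\{x\le0\}}-A_-(s;t,x)\big)dx\Big\}dt .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:optimal}
The costs $\phi^*_\pm$ satisfy Assumption~\ref{as:cost}, and $\eta^*$ is admissible and optimal for them. For $s\in(0,T)$, we have $\phi^*_+(s)+\phi^*_-(s)>0$ if and only if $s\notin\Pi$.
\end{lem}

\begin{proof}
Since $X_0$ is bounded, Assumption~\ref{as:flow} and the Gaussian tail bound show that $q$ is bounded. Fix $R$ with $|X_0|\le R$ and $|q|+\theta T\le R$.

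\emph{Admissibility.} The $\QQ$-mean of the number of jumps is at most $C\,\E\sum_\tau e^{\theta|X_\tau|}$, where the sum runs over the jump dates. The jumps with $|X_\tau|\le R+1$ contribute a finite amount, since the flows are finite. For $n\ge1$, a jump with $X_\tau>R+n$ is upward. At the preceding jump, or at date $0$ if there is none, $X\le R$. So the number of these jumps is at most the number of upcrossings of $[R,R+n]$. Its mean is at most $\sum_{i\ge1}\PP(\max_{[0,T]}B\ge n)^i\le Ce^{-cn^2}$. The jumps with $X_\tau<-R-n$ obey the same bound. Summing over $n$ proves admissibility.

\emph{Bounds.} Set
\[
H(t,x):=\E_{t,x}\big[\widehat F(\sigma,W_\sigma)-1+m_0;\,E_+\big]+\E_{t,x}\big[G(0,W_0);\,\sigma=0\big].
\]
Let $|x|>2R$. Outside an event of probability $Ce^{-cx^2}$, the path $W$ stays within $|x|/2$ of $x$. This excludes $E_-$ if $x>0$ and $E_+$ if $x<0$. Therefore, uniformly in $s$ and $t$,
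\begin{equation}\label{eq:tails}
A_+\one_{\{x\le0\}}+A_-\one_{\{x>0\}}+|m_0\one_{\{x>0\}}-H|\le Ce^{-cx^2}.
\end{equation}
Thus $k^*_\pm$ are well defined and bounded below. Their sum is $\int_s^T\!\int f_x(1-A_+-A_-)\,dx\,dt\ge0$. For $s>0$ we have $1-A_+-A_-=\PP_{t,x}(\sigma<s)$. This vanishes identically if $s\in\Pi$. Otherwise it is positive for $(t,x)$ near $(s,q(s)+\theta s)$.

\emph{Optimality.} Let $\eta$ be admissible, with $\QQ$-flows $\hat\mu^\eta_\pm$. Apply \eqref{eq:reverse} under $\QQ$ at the date $\sigma$, and use $\widehat Z^\eta\ge\widehat G^\eta_\pm$ on $E_\pm$. This gives
\[
\widehat Z^\eta(t,x)\ge H(t,x)+\sum_\pm\int_{[0,t]}A_\pm(s;t,x)\,\hat\mu^\eta_\pm(ds).
\]
As in the proof of Lemma~\ref{lem:verify}, equality holds for $\eta^*$. Equivalently,
\begin{multline}\label{eq:affine}
\one_{\{x>0\}}\QQ(\eta_t=1)-\hat u^\eta(t,x)\le m_0\one_{\{x>0\}}-H(t,x)\\
+\int_{[0,t]}(\one_{\{x>0\}}-A_+)\,d\hat\mu^\eta_++\int_{[0,t]}(\one_{\{x\le0\}}-A_-)\,d\hat\mu^\eta_- .
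\end{multline}
Integration by parts gives
\begin{equation}\label{eq:parts}
\EQ[f(t,\hX_t)\eta_t]=f(t,0)\,\QQ(\eta_t=1)+\int_\R f_x\big(\one_{\{x>0\}}\QQ(\eta_t=1)-\hat u^\eta\big)dx .
\end{equation}
Insert \eqref{eq:affine} and integrate in $t$. The order of integration can be exchanged by \eqref{eq:tails}, and we obtain
\[
\EQ\int_0^Tf(t,\hX_t)\eta_t\,dt\le C^*+\int k^*_+\,d\hat\mu^\eta_++\int k^*_-\,d\hat\mu^\eta_- .
\]
The constant $C^*$ is finite and independent of $\eta$, and equality holds for $\eta^*$. Hence $J(\eta)\le C^*=J(\eta^*)$.
\end{proof}

\begin{lem}\label{lem:costsmooth}
If $b^*_+$ is finite and smooth on an open interval $I\subset(0,T)\setminus\Pi$, then so is $\phi^*_+$. The same holds for $b^*_-$ and $\phi^*_-$.
\end{lem}

\begin{proof}
We treat $\phi^*_+$; the other case is symmetric. For $s\in I$, the event $E_+\cap\{\sigma\ge s\}$ occurs if $W$ stays above $\max\{R,\hat b_+(s)\}$. Thus $1-A_+(s;t,x)$ has a Gaussian tail as $x\to\infty$, and $k^*_+(s)$ is finite.

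Let $h(s,z):=\EQ[\int_s^\tau f_x(t,\hX_t)\,dt\mid\hX_s=z]$, where $\tau$ is the first exit time from $\{\hat b_-<x<\hat b_+\}$, capped at $T$. In this region, $h$ is locally bounded and solves $h_s+\frac12h_{zz}=-f_x$. Over $I$, it vanishes continuously on the smooth curve $\hat b_+$ and is therefore smooth up to that curve. Reversibility of Brownian motion with respect to Lebesgue measure gives
\begin{equation}\label{eq:rev2}
\int_s^T\!\!\int_\R f_x(t,x)\,\E_{t,x}[\varphi(W_s);\,\sigma<s]\,dx\,dt=\int_\R\varphi(z)h(s,z)\,dz
\end{equation}
for every Borel function $\varphi\ge0$.

After shrinking $I$, choose a smooth nondecreasing function $\chi(x)$ that equals $0$ on $\widehat S_-$ and $1$ on $\widehat S_+$ over $I$, with $\chi'$ compactly supported strictly between the thresholds. Let $s<s'$ be in $I$. For $t>s'$, It\^o's formula for $\chi(W)$ gives
\[
A_+(s;t,x)-A_+(s';t,x)=\E_{t,x}[\chi(W_{s'});\sigma<s']-\E_{t,x}[\chi(W_s);\sigma<s]+\tfrac12\int_s^{s'}\E_{t,x}[\chi''(W_v);\sigma<v]\,dv .
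\]
For $s\le t\le s'$, it gives
\[
A_+(s;t,x)=\chi(x)-\E_{t,x}[\chi(W_s);\sigma<s]+\tfrac12\int_s^t\E_{t,x}[\chi''(W_v);\sigma<v]\,dv .
\]
Substituting into \eqref{eq:cost} and using \eqref{eq:rev2}, we find
\[
\frac{d}{ds}\Big(k^*_+(s)-\int_\R\chi h(s,\cdot)\,dz\Big)=\int_\R\big(\tfrac12\chi''h(s,\cdot)-\chi'f(s,\cdot)\big)dz .
\]
Both integrals are smooth in $s$, and hence so is $k^*_+$.
\end{proof}

\subsection{Uniqueness}

In this subsection, $\phi_\pm$ are arbitrary costs satisfying Assumption~\ref{as:cost}. The next lemma is a form of the envelope argument behind revenue equivalence in dynamic mechanism design (cf.\ \cite{PST14}). Its point is that the integrand $\Theta$ does not involve the costs.

\begin{lem}\label{lem:envelope}
If $\eta$ is optimal, then $V_t:=\EQ[\Gamma(\eta)\mid\F_t]$ satisfies
\[
dV_t=\Theta_t\,d\hX_t,\qquad \Theta_t:=\EQ\Big[\int_t^Tf_x(s,\hX_s)\eta_s\,ds\Bigm|\F_t\Big].
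\]
\end{lem}

\begin{proof}
Let $\tau_n$ be the first exit time of $\hX$ from $(-n,n)$, and let $N_t:=\hX_{t\wedge\tau_n}$. Fix $s<s'$ and $A\in\F_s$, and put
\[
a_t:=\one_A\int_0^t\one_{\{s<v\le s'\wedge\tau_n\}}dv,\qquad D^\e:=\exp\big(\e\one_A(N_{s'}-N_s)-\tfrac12\e^2a_T\big).
\]
The density $D^\e$ and its $\e$-derivative are bounded for $|\e|\le1$. Under $D^\e\,d\QQ$, the process $\hX-\e a$ is a Brownian motion. We can recover $\hX$ from it without anticipation: on $A$, add the drift $\e$ from date $s$ until $s'$, as long as the resulting path has not left $(-n,n)$. Thus $\eta$ is a nonanticipating functional of $(j,\hX-\e a)$.

Applying this functional to $(j,\hX)$ gives an admissible strategy with value
\[
\EQ\Big[D^\e\Big(\Gamma(\eta)+\int_0^T\big(f(t,\hX_t-\e a_t)-f(t,\hX_t)\big)\eta_t\,dt\Big)\Big].
\]
This value is maximal at $\e=0$. Differentiating there yields
\[
\EQ\big[\one_A\Gamma(\eta)(N_{s'}-N_s)\big]=\EQ\int_0^Tf_x(t,\hX_t)a_t\eta_t\,dt=\EQ\Big[\one_A\int_{s\wedge\tau_n}^{s'\wedge\tau_n}\Theta_v\,dv\Big].
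\]
Hence $V_tN_t-\int_0^{t\wedge\tau_n}\Theta_v\,dv$ is a martingale for each $n$, so $d\langle V,\hX\rangle_t=\Theta_t\,dt$. The martingale representation theorem completes the proof.
\end{proof}

\begin{lem}\label{lem:unique}
Two optimal strategies that agree at date $0$ agree on $[0,T)$ almost surely.
\end{lem}

\begin{proof}
Let $\eta,\eta'$ be such strategies. At each date, $\eta\wedge\eta'$ and $\eta\vee\eta'$ together make the same jumps as $\eta$ and $\eta'$, except that two opposite jumps cancel. As $k_++k_-\ge0$, both $\eta\wedge\eta'$ and $\eta\vee\eta'$ are optimal. So we may assume $\eta\le\eta'$.

Let $\tau>0$ be the first date at which they differ, capped at $T$. If $A\in\F_t$ and $A\subset\{\tau>t\}$, we may exchange the two strategies on $A$. Optimality then gives $V_t=V'_t$ on $\{\tau>t\}$. By continuity, $V-V'$ vanishes on $[0,\tau]$. Lemma~\ref{lem:envelope} yields, for almost every $t$,
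\[
\EQ\Big[\one_{\{\tau>t\}}\int_t^Tf_x(s,\hX_s)(\eta'_s-\eta_s)\,ds\Big]=0 .
\]
Let $t\downarrow0$, and use $f_x>0$ and right-continuity.
\end{proof}

We can now solve Problem~\ref{pr:inverse}.

\begin{thm}\label{thm:main}
Fix the market, preference, and job parameters and the law of $(y,j)$, with $\ln y$ bounded. Let $\mu_\pm$ satisfy Assumption~\ref{as:flow}. Define $b^*_\pm$ and $\Pi$ by \eqref{eq:Z}--\eqref{eq:b}, and $\phi^*_\pm$ by \eqref{eq:cost}.
\begin{itemize}
\item[\rm(a)] The flows are rationalizable if and only if $(\mu_+\wedge\mu_-)(\Pi)=0$. This holds if one of $M_\pm$ is absolutely continuous or $\frac12$-H\"older continuous. It fails for some flows with $M_\pm$ H\"older continuous of every order less than $\frac12$.
\item[\rm(b)] If the flows are rationalizable, then the threshold strategy $\eta^*$ has flows $\mu_\pm$ and is optimal for $\phi^*_\pm$.
\item[\rm(c)] If $\phi_\pm$ satisfy Assumption~\ref{as:cost} and admit an optimal strategy $\eta$ with flows $\mu_\pm$, then $\eta=\eta^*$ and $\phi_\pm=\phi^*_\pm$ $\mu_\pm$-almost everywhere. Rationalizable flows can be obtained with nonnegative costs if and only if $\phi^*_\pm\ge0$ $\mu_\pm$-almost everywhere.
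\item[\rm(d)] If $\mu_\pm$ have smooth positive densities on $(0,T)$, then $b^*_\pm$ and $\phi^*_\pm$ are finite and smooth on $(0,T)$, with $b^*_-<b^*_+$ and $\phi^*_++\phi^*_->0$ there.
\end{itemize}
\end{thm}

\begin{proof}
Let $\eta$ be optimal for $\phi_\pm$ and have flows $\mu_\pm$. We first show that $\eta$ is a threshold strategy. Its $\QQ$-flows $\hat\mu_\pm$ are finite and have no atoms, and $0<\QQ(\eta_t=1)<1$ for $t>0$. Apply Theorem~\ref{thm:exist} under $\QQ$ to these flows. It gives a threshold strategy $\tilde\eta$ with $\QQ$-flows $\hat\mu_\pm-\hat\lambda$, and $\hat u^{\tilde\eta}\le\hat u^\eta$ by Lemma~\ref{lem:verify}(a). By \eqref{eq:parts},
\[
J(\tilde\eta)-J(\eta)=\int_0^T\!\!\int_\R f_x\,(\hat u^\eta-\hat u^{\tilde\eta})\,dx\,dt+\int(k_++k_-)\,d\hat\lambda\ge0 .
\]
So $\tilde\eta$ is optimal. Neither strategy jumps at $0$ or at $T$, and Lemma~\ref{lem:unique} gives $\eta=\tilde\eta$.

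Thus $\eta$ is a threshold strategy with flows $\mu_\pm$. By Theorem~\ref{thm:exist}, $\eta=\eta^*$ and $\lambda=0$. Conversely, if $\lambda=0$, then $\eta^*$ has flows $\mu_\pm$ and is optimal by Lemma~\ref{lem:optimal}. Together with Theorem~\ref{thm:lambda} and Proposition~\ref{prop:sharp}, this proves (a) and (b).

For (c), note that $\eta^*$ is optimal for both $\phi_\pm$ and $\phi^*_\pm$. Define
\[
\Sigma_t:=\sum_\pm\ \sum_{s>t,\ \Delta\eta^*_s=\pm1}\big(k_\pm(s)-k^*_\pm(s)\big),
\]
whose terms are almost surely finite. The variable $\Sigma_0$ is the difference of the two payoffs, so it is $\F_0$-measurable by Lemma~\ref{lem:envelope}. Hence $\Sigma_t$ is $\F_t$-measurable. It vanishes on the event that there is no jump after $t$. For $0<t<T$, this event has positive conditional probability given $\F_t$, by \eqref{eq:support} and its symmetric version. Therefore $\Sigma_t=0$ almost surely. Taking all rational $t$ shows that every term vanishes, which means that $\phi_\pm=\phi^*_\pm$ $\mu_\pm$-almost everywhere.

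This also proves the necessity of the condition for nonnegative costs. If that condition holds, replacing $\phi^*_\pm$ by $\max\{\phi^*_\pm,0\}$ leaves $J(\eta^*)$ unchanged and does not raise the value of any other strategy.

Finally, in (d) we have $\Pi\cap(0,T)=\emptyset$ by Lemma~\ref{lem:thin}. Theorem~\ref{thm:smooth} and Lemmas~\ref{lem:optimal} and \ref{lem:costsmooth} then apply.
\end{proof}

\begin{rem}
For a single agent, Proposition~\ref{prop:primal} transfers Theorem~\ref{thm:main} to Problem~\ref{pr:primal}, with $y$ determined by the initial consumption. In this case $X_0$ is constant and merely translates $Z$. The law of the whole career $\eta^*$, including every job tenure, is therefore determined by $j$ and the two flows alone. It does not depend on the market, the wages, or the preferences, so tenure data can test the model without knowledge of these parameters.
\end{rem}

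\end{document}
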